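# Which quantum Hockey-Stick $f$-divergences have a closed form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum $f$-divergences of Hirche and Tomamichel are defined by an integral over Hockey-Stick divergences. For the relative entropy this integral can be evaluated, whereas the trace representations known for general $f$ all retain one integration. We determine when it can be removed. By a closed form we mean a finite composition of algebraic operations, finite-dimensional optimization problems written in terms of $\exp$ and $\log$, and arbitrary smooth functions of one variable. For twice continuously differentiable $f$ and any fixed dimension $d\ge3$, we show that the $f$-divergence of positive definite states has a closed form if and only if $f''$ is rational. In that case it is a finite combination of relative entropies, their analytic continuations and their derivatives. For the Hellinger and Rényi divergences of order $\alpha>0$ the obstruction appears already for qubits, and a closed form exists exactly when $\alpha$ is an integer.

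## 1 Introduction

Most divergences in quantum information theory come with a finite recipe. One multiplies a few matrices, applies functions to them, takes a trace and perhaps solves an optimization problem. The $f$-divergences of Hirche and Tomamichel [10] are instead given by
$$
D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\,d\gamma, \tag{1.1}
$$
where $E_\gamma(\rho\|\sigma)=\operatorname{Tr}(\rho-\gamma\sigma)_+$. For $f(\gamma)=\gamma\log\gamma$, Frenkel's formula [7] evaluates the integral to the Umegaki relative entropy $D(\rho\|\sigma)$. For $f(\gamma)=\frac{\gamma^\alpha-1}{\alpha-1}$ one obtains the Hellinger divergence $H_\alpha$, and from it the Rényi divergence $D_\alpha=\frac1{\alpha-1}\log(1+(\alpha-1)H_\alpha)$.

Beigi, Hirche and Tomamichel [2] began the search for *trace representations* that bring these quantities closer to the traditional form. They found one for $H_\alpha$ with $0<\alpha<1$, and for integer $\alpha\geq2$ they proved
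$$
H_\alpha(\rho\|\sigma)=\int_0^\infty\operatorname{Tr}\big[(\rho(\sigma+r\mathbb 1)^{-1})^\alpha\big]\,dr-\frac1{\alpha-1}. \tag{1.2}
$$
They conjectured (1.2) for all $\alpha>1$ and asked for an extension to general $f$. Liu, Hirche and Cheng [15] settled both points, and Yoeli and Gour [21] gave a further representation. Each of these expressions still contains an integral. The divergences are known to differ from the earlier quantum $f$-divergences [9, 10], but this leaves room for some other finite expression, as in Frenkel's formula.

In this work we find the exact limit of such simplifications. Our notion of *closed form* (Definition 2.2) is deliberately broad. It admits tensor products, spectral decompositions, semidefinite and relative entropy programs, and functional calculus with arbitrary smooth functions. The formula may have any finite size and may depend on the dimension. For $f\in C^2(0,\infty)$ and positive definite states of any fixed dimension $d\ge3$, we prove in Theorem 5.4 that
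$$
D_f\text{ has a closed form}\quad\Longleftrightarrow\quad f''\text{ is a rational function}. \tag{1.3}
$$
When $f''$ is rational, the closed form follows from Frenkel's formula by mixing, analytic continuation and differentiation. In this sense his formula accounts for every case in which (1.1) can be evaluated.

The condition $d\geq3$ in (1.3) cannot be dropped. For the Hellinger and Rényi divergences, however, qubits suffice. Theorem 5.5 shows that for $\alpha>0$ and any fixed $d\ge2$,
$$
H_\alpha\text{ or }D_\alpha\text{ has a closed form}\quad\Longleftrightarrow\quad\alpha\text{ is an integer}. \tag{1.4}
$$
Thus the remaining integral in the representations of [2, 15] cannot be eliminated at any non-integer order.

The closest impossibility results that we know in quantum information are those of Blakaj and Wolf [5], who rule out semialgebraic descriptions of entropic sets. Transcendence alone cannot give (1.3), since the relative entropy is itself transcendental. Liouville's theory of integration in finite terms [19] and its extensions [8, 11, 17] treat prescribed classes of special functions. Ostrowski [16] allows arbitrary analytic functions of one variable, but his argument concerns a function that satisfies no algebraic differential equation. In our problem the special functions and $f$ are both arbitrary, and $D_f$ does satisfy such equations for the usual choices of $f$. Our proof uses Kähler differentials in the manner of Ax and Rosenlicht [1, 19], the treatment of integrals with a parameter from differential Galois theory [6], and nested commutators as in Arnold's proof of the Abel–Ruffini theorem.

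Section 2 fixes the definitions, and Section 3 evaluates $D_f$ for rational $f''$. Section 4 derives a necessary condition for an integral with a parameter to have a closed form. Section 5 applies it to explicit qubit and qutrit states.

## 2 Definitions and preliminary results

### 2.1 Notation

All states are positive definite $d\times d$ matrices of unit trace. We take $f\in C^2(0,\infty)$ with $f(1)=0$; convexity plays no role. We set $H_1=D_1=D$. "Smooth" means $C^\infty$.

A differential field is a field of characteristic zero with finitely many commuting derivations. We write $\overline M$ for the algebraic closure of $M$, to which the derivations extend uniquely, and $\Omega_{M/M_0}$ for the Kähler differentials. We use the following standard facts [14, 18].

* For a single derivation, elements are linearly dependent over the constants if and only if their Wronskian vanishes.
* If $L$ has constant field $C_0$ and $F\supseteq C_0$ is a field of constants, then $L\otimes_{C_0}F$ has no nonzero proper differential ideal. In particular, $L$ and $F$ are linearly disjoint over $C_0$ in any common extension.
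* Minimal prime ideals of a differential $\mathbb Q$-algebra are differential ideals.

Every differential field has a *differentially closed* extension $U$. This means that a finite system of differential polynomial equations and inequations over $U$ is solvable in $U$ whenever it is solvable in an extension of $U$.

### 2.2 $f$-divergences

We need one trace representation. It is the common-shift formula of [21, Corollary 2], and it also follows quickly from [2].

**Lemma 2.1.** *Let $k(z)=zf'(1+z)-f(1+z)$. Then*
$$
D_f(\rho\|\sigma)=\int_0^\infty\operatorname{Tr}k\Big((\sigma+r\mathbb 1)^{-1/2}(\rho-\sigma)(\sigma+r\mathbb 1)^{-1/2}\Big)\,dr. \tag{2.1}
$$

*Proof.* For $f(\gamma)=(\gamma-1)^n$ with $n\geq 2$ this is [2, Corollary 2.3], and for $n=1$ both sides vanish. Let $I$ be the smallest interval containing the spectrum of $\sigma^{-1}\rho$. Both sides depend only on $f''$ restricted to $I$. They are continuous under uniform convergence of $f''$ on $I$, because $|k(z)|\le\frac12z^2\max_I|f''|$ for $1+z\in I$. Polynomial approximation gives the claim. ∎

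### 2.3 Closed forms

A function $\varphi:\mathbb R^n\to\mathbb R$ is *definable* if its graph is described by a finite expression in real constants, $+$, $\times$, $<$, $\exp$, logical connectives and quantifiers over real variables. Examples are the entries of products, inverses, tensor products, eigenvalues and eigenprojections of matrices, and of logarithms and real powers of positive matrices. The infimum of a definable function over finitely many variables, under definable constraints, is again definable.

**Definition 2.2.** A function on a subset of $\mathbb R^n$ has a *closed form* if its value is produced by a fixed finite sequence of steps. Starting from the list of inputs, each step appends one of the following to the list:

* **(A)** the value of a definable function of the current list;
* **(B)** $g(u)$, where $u$ is an entry of the list and $g:\mathbb R\to\mathbb R$ is smooth on a dense open set;
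* **(C)** the real and imaginary parts of $g(u_1+iu_2)$, where $u_1,u_2$ are entries of the list and $g$ is holomorphic on an open set containing all values of its argument.

A divergence has a closed form in dimension $d$ if it has one as a function of the entries of $\rho$ and $\sigma$.

This class contains the Petz, sandwiched, $\alpha$-$z$, log-Euclidean and geometric Rényi divergences. It also contains the measured Rényi divergences [3], and the Petz and maximal $f$-divergences for all smooth $f$. Some regularity in (B) is necessary: by the Kolmogorov–Arnold theorem, continuous $g$ would produce every continuous function on a cube.

For step (A) we use a consequence of Wilkie's theorem [20], due to Jones and Wilkie [13]. They prove the description below outside a definable set of lower dimension. The stated form follows by cell decomposition and induction on the dimension.

**Theorem 2.3 ([13, 20]).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be definable. Then $\mathbb R^n$ is a finite union of locally closed sets, on each of which $\varphi(\xi)=w_1(\tilde\xi)$. Here $\tilde\xi$ is a sublist of the coordinates, and $w=(w_1,\dots,w_m)$ is a smooth map on an open set. It satisfies $m$ real polynomial equations in $\tilde\xi$, $w$ and the exponentials of their entries, with nonsingular Jacobian with respect to $w$.*

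## 3 Closed forms for rational second derivatives

We first prove the positive half of (1.3). For $c\in\mathbb C\setminus(0,\infty)$ define, with the principal logarithm,
$$
\Delta_c(\rho\|\sigma)=\operatorname{Tr}\big[(\rho-c\sigma)\big(\log(\rho-c\sigma)-\log\sigma\big)\big]-(1-c)\log(1-c).
$$

**Proposition 3.1.** *Let $f''$ be rational, with partial fraction expansion $f''(\gamma)=\sum_np_n\gamma^n+\sum_{c,m}p_{c,m}(\gamma-c)^{-m-1}$. Then*
$$
D_f(\rho\|\sigma)=\sum_n\frac{p_n}{n+2}H_{n+2}(\rho\|\sigma)+\sum_{c,m}\frac{p_{c,m}}{m!}\,\partial_c^m\Delta_c(\rho\|\sigma), \tag{3.1}
$$
*and this is a closed form in every dimension.*

*Proof.* For $c\le0$ and $\lambda=1/(1-c)$ we have $\Delta_c=(1-c)D(\lambda\rho+(1-\lambda)\sigma\|\sigma)$. Mixing the first argument in this way replaces the generator $f(\gamma)$ by $f(\lambda\gamma+1-\lambda)$, see [10] or [2, Theorem 2.2]. Hence $\Delta_c$ equals (1.1) with $f''(\gamma)=1/(\gamma-c)$.

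Both expressions are holomorphic in $c$ on $\mathbb C\setminus[\lambda_{\min}(\sigma^{-1}\rho),\infty)$, since there the spectrum of $\rho-c\sigma$ avoids $(-\infty,0]$. They therefore agree on this set. Differentiation in $c$ and linearity give (3.1).

In an eigenbasis of $\sigma$, the integral in (1.2) evaluates to divided differences of the logarithm. Derivatives of $\log(\rho-c\sigma)$ are blocks of the logarithm of a block triangular matrix with the same spectrum. By Hermite interpolation, a matrix logarithm is a semialgebraic function of the entries and of the logarithms of the eigenvalues. So (3.1) is a closed form. ∎

The integer-order terms in (3.1) are themselves combinations of derivatives of the relative entropy [2, Section 2.3]. The rest of the paper shows that there are no further examples when $d\geq3$.

## 4 An obstruction to closed forms

### 4.1 Explicit elements

Let $M$ be a field containing $\mathbb C(a,b,s,t)$, with commuting derivations extending $\partial_s$ and $\partial_t$. Write $\nabla=(\partial_s,\partial_t)$. A *link* is a triple $(u,e,e')$ in $M$ with $\nabla e=e'\nabla u$. This is the chain rule for $e=g(u)$.

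**Definition 4.1.** An element $G\in M$ is *explicit* if, in $\Omega_{M/\mathbb C(a,b,s,t)}$, its differential $dG$ is a finite $M$-linear combination of forms $de-e'du$ coming from links.

The explicit elements form a subfield that is algebraically closed in $M$. If $(u,e,e')$ is a link and $u$ is explicit, then so is $e$. Explicit elements stay explicit under differential embeddings over $\mathbb C(a,b,s,t)$.

### 4.2 Derivations

Let $U$ be such a field that is differentially closed for $\partial_s,\partial_t$. Let $C=\ker\nabla$ and $F=\ker\partial_s$. Both are algebraically closed, and $a,b\in C$.

Fix an element $x$ that is algebraic over $\mathbb C(a,b,s,t)$ and has $\partial_sx\ne0$. The coordinate derivations for $(x,t)$ are
$$
\partial_x=(\partial_sx)^{-1}\partial_s,\qquad\hat\partial_t=\partial_t-(\partial_tx)\partial_x .
$$
Put $U_0=\overline{C(s,t)}=\overline{C(x,t)}$. Let $\mathfrak d$ be the Lie algebra over $C$ of derivations of $U$ that vanish on $U_0$ and commute with $\partial_s,\partial_t$. Its elements also commute with $\partial_x,\hat\partial_t$, and they preserve $F$.

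**Lemma 4.2.** *Let $M\supseteq U_0$ be a differential subfield of $U$.*

1. *Every derivation $M\to U$ that vanishes on $U_0$ and commutes with $\partial_s,\partial_t$ extends to an element of $\mathfrak d$.*
2. *If $v$ is transcendental over $M$, then some $\delta\in\mathfrak d$ has $\delta M=0$ and $\delta v\ne0$.*

*Proof.* The ring of differential operators $\mathcal D=U[\partial_s,\partial_t]$ is left Noetherian. It acts on $\Omega_{U/M}$ by $\partial(p\,dq)=(\partial p)\,dq+p\,d(\partial q)$, see [12]. With this action, $\mathfrak d=\operatorname{Hom}_{\mathcal D}(\Omega_{U/U_0},U)$.

We claim that $U$ is an injective $\mathcal D$-module. Let $I$ be a left ideal with generators $Q_1,\dots,Q_n$, and let $\phi:I\to U$ be $\mathcal D$-linear. The system $Q_jw=\phi(Q_j)$ has a solution in the module
$$
\mathcal N=(U\oplus\mathcal D)/\{(\phi(Q),-Q):Q\in I\},
$$
which contains $U$. Take the symmetric algebra of $\mathcal N$ over $U$ and identify this copy of $U$ with the scalars. The result is a polynomial ring with commuting derivations, so its fraction field is a differential extension in which the system is solvable. The system is then solvable in $U$, and Baer's criterion proves the claim.

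The same argument with the symmetric algebra of $\mathcal D/I$ shows that every nonzero cyclic module has a nonzero homomorphism to $U$. By injectivity, homomorphisms to $U$ separate the points of every $\mathcal D$-module.

Part 1 follows because $U\otimes_M\Omega_{M/U_0}$ embeds in $\Omega_{U/U_0}$. Part 2 follows because $dv\ne0$ in $\Omega_{U/M}$. ∎

For $u\in U\setminus F$, let $M_u$ be the field of all $e$ with $\nabla e=e'\nabla u$ for some $e'$. Equality of mixed derivatives shows that $e'\in M_u$. Define
$$
\mathfrak n_u=\{\delta\in\mathfrak d:\ \delta e=e'\,\delta u\ \text{ for all }e\in M_u\}.
$$
These derivations may move the argument $u$, but they leave every function applied to it unchanged.

**Lemma 4.3.** *The space $\mathfrak n_u$ is an ideal of $\mathfrak d$. Every element of $\mathfrak d$ agrees on $F$ with an element of $\mathfrak n_u$.*

*Proof.* For $\delta\in\mathfrak d$ and $e\in M_u$ put $\bar\delta e=\delta e-e'\delta u$. Differentiating gives $\nabla(\bar\delta e)=\bar\delta(e')\nabla u$. Thus $\bar\delta e\in M_u$ and $(\bar\delta e)'=\bar\delta(e')$. For $\epsilon\in\mathfrak n_u$ it follows that
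$$
\begin{aligned}
[\delta,\epsilon]e&=\delta(e'\epsilon u)-\epsilon(\bar\delta e+e'\delta u)\\
&=e'[\delta,\epsilon]u+\big(\delta(e')-\bar\delta(e')-e''\delta u\big)\epsilon u=e'[\delta,\epsilon]u .
\end{aligned}
$$
This proves the first claim.

Let $\mathcal N_u$ and $\mathcal N_F$ be the $U$-spans in $\Omega_{U/U_0}$ of the forms $de-e'du$ with $e\in M_u$, and of the forms $d\phi$ with $\phi\in F$. Both are $\mathcal D$-submodules; for the first, note that $\partial(de-e'du)=(\partial u)(de'-e''du)$. We show that they intersect trivially.

The field $M_u$ is stable under $(\partial_su)^{-1}\partial_s$, and $M_u\cap F=C$. Hence $M_u$ and $F$ are linearly disjoint over $C$, which gives $U\,dM_u\cap U\,dF=0$ in $\Omega_{U/C}$.

Now lift an element of $\mathcal N_u\cap\mathcal N_F$ to $\Omega_{U/C}$ in two ways: as a combination $\omega_1$ of the forms $de-e'du$, and as a combination $\omega_2$ of the forms $d\phi-(\partial_t\phi)\,dt$. Then $\omega_1-\omega_2=p\,ds+q\,dt$. Both lifts vanish when evaluated on $\partial_s$ and $\partial_t$, so $p=q=0$. Therefore $\omega_1=\omega_2=0$.

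Given $\delta\in\mathfrak d$, take the homomorphism on $\mathcal N_u\oplus\mathcal N_F$ that is zero on the first summand and equals $\delta$ on the second. It extends to $\Omega_{U/U_0}$ by injectivity. ∎

### 4.3 Explicit primitives

We call a differential operator in $\hat\partial_t$ *split* over a field if it is a product of nonzero operators of order at most one with coefficients in that field.

**Proposition 4.4.** *Let $L\subseteq\ker\hat\partial_t$ be a subfield that contains $x$ and is stable under $\partial_x$. Let $G\in U$ be explicit, and suppose that $\partial_xG$ is algebraic over $L\cdot C(t)$. Then there is an operator $P$, split over $\overline{C(t)}$, such that $PG$ is algebraic over $LF$.*

*Proof.* Put $A=\overline{LF}$, and let
$$
\mathfrak a=\{\epsilon\in\mathfrak d:\epsilon A=0\},\qquad V=\{\epsilon G:\epsilon\in\mathfrak a\}.
$$
The elements of $\mathfrak a$ and of $\mathfrak n_x$ vanish on $L$, and hence on $\partial_xG$. They therefore map $G$ into $F$. For $\delta\in\mathfrak n_x$ and $\epsilon\in\mathfrak a$ we obtain
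$$
[\delta,\epsilon]\in\mathfrak a,\qquad[\delta,\epsilon]G=\delta(\epsilon G). \tag{4.1}
$$
By Lemma 4.3 with $u=x$, the $C$-vector space $V\subseteq F$ is stable under all of $\mathfrak d$.

*Step 1: $[\mathfrak d,\mathfrak d]$ acts nilpotently on $V$.* Fix finitely many links showing that $G$ is explicit. Those with $u\in F$ also have $e\in F$, so their forms are annihilated by $\mathfrak a$. Let $u_1,\dots,u_m$ be the first entries of the others. Then $\mathfrak a\cap\mathfrak n_{u_1}\cap\dots\cap\mathfrak n_{u_m}$ annihilates $G$.

Take any $m$ commutators of elements of $\mathfrak d$. By Lemma 4.3, the $j$-th agrees on $F$ with an element
$$
\delta_j\in[\mathfrak n_{u_j},\mathfrak n_x]\subseteq\mathfrak n_{u_j}\cap\mathfrak n_x .
$$
For $\epsilon\in\mathfrak a$, the nested commutator $[\delta_m,[\dots,[\delta_1,\epsilon]]]$ lies in $\mathfrak a$ and in every $\mathfrak n_{u_j}$. Applying it to $G$ and using (4.1) gives $\delta_m\cdots\delta_1(\epsilon G)=0$.

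*Step 2: every finite-dimensional $\mathfrak d$-stable subspace $V_0\subseteq V$ is annihilated by a split operator.* By Step 1, the image of $\mathfrak d$ in $\mathfrak{gl}(V_0)$ is solvable. Lie's theorem gives a basis $\phi_1,\dots,\phi_r$ in which it is triangular.

The Wronskians $W_j$ of $\phi_1,\dots,\phi_j$ are nonzero common eigenvectors of $\mathfrak d$, with eigenvalues in $C$. Set $W_0=1$, and let $c_j$ be the logarithmic $t$-derivative of $W_j/W_{j-1}$. Then $\mathfrak d$ annihilates $c_j$, so Lemma 4.2 gives $c_j\in U_0\cap F=\overline{C(t)}$. The operator
$$
(\hat\partial_t-c_r)\cdots(\hat\partial_t-c_1)
$$
annihilates $V_0$. Note also that $\phi_1$ has the algebraic logarithmic derivative $c_1$.

*Step 3: $V$ is finite-dimensional.* Suppose that the elements $\hat\partial_t^nG$, $n\ge0$, were algebraically independent over $A$. For any $\phi\in F$, the $A$-derivation $\hat\partial_t^nG\mapsto\hat\partial_t^n\phi$ would commute with $\hat\partial_t$. It would also commute with $\partial_x$, since $\partial_x\hat\partial_t^nG\in A$. Lemma 4.2 would then give $V=F$.

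But $F$ contains the two-dimensional, $\mathfrak d$-stable solution space of the Airy equation $\partial_t^2\phi=t\phi$. This equation has Galois group $\mathrm{SL}_2$, so no nonzero solution has an algebraic logarithmic derivative [18]. This contradicts Step 2.

Hence some $\hat\partial_t^nG$ is algebraic over $A$ and the lower derivatives. Applying $\epsilon\in\mathfrak a$ to its minimal polynomial shows that all elements of $V$ satisfy one linear differential equation of order $n$ over $U$. The Wronskian criterion gives $\dim_CV\le n$.

Finally, let $P$ be the operator from Step 2 for $V_0=V$. Then $\epsilon(PG)=P(\epsilon G)=0$ for all $\epsilon\in\mathfrak a$, so $PG\in A$ by Lemma 4.2. ∎

We will contradict this conclusion by integrating over closed cycles. Two elementary lemmas prepare that step.

**Lemma 4.5.** *Let $\Bbbk$ be algebraically closed, let $Z$ be a finite extension of $\Bbbk(y)$, and let $\theta,g\in Z$. Suppose that $\partial_yv+\theta v=g$ has a solution algebraic over $\Lambda(y)$, for some field of constants $\Lambda\supseteq\Bbbk$. Then it has a solution in $Z$.*

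*Proof.* Taking a normalized trace gives a solution in $\Lambda Z$. At a point of the curve that is not defined over $\Bbbk$, the function $y$ is a local coordinate and $\theta,g$ are regular. A pole of $v$ there would give $\partial_yv$ a pole that cannot cancel. Thus $v\in\Lambda\otimes_\Bbbk Z$, and we apply a $\Bbbk$-linear projection $\Lambda\to\Bbbk$. ∎

**Lemma 4.6.** *Let $\Pi\ne0$ belong to a two-dimensional space of holomorphic germs in $t$ that is invariant under analytic continuation along the loops of a plane domain. Suppose that its monodromy group contains, up to scalars, two non-commuting unipotent matrices. Then $P\Pi\ne0$ for every $P$ that is split over $\overline{\mathbb C(t)}$.*

*Proof.* Remove from the domain the finitely many zeros, poles and branch points of the nonzero coefficients in the factors of $P$. The loops along which all these coefficients return to themselves form a subgroup of finite index. This subgroup preserves the kernels of the right factors of $P$, so it acts triangularly on $\ker P$.

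If $P\Pi=0$, the subgroup therefore has a common eigenvector in the given two-dimensional space. Up to scalars, its image contains nonzero powers of the two unipotent matrices. These have no common eigenvector. ∎

## 5 Divergences without a closed form

### 5.1 Two families of states

For $d=2$ set
$$
S=\begin{pmatrix}t&0\\0&-t\end{pmatrix},\qquad X=\frac1b\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad y^2=s^2-t^2, \tag{5.1}
$$
and for $d=3$ set
$$
S=\begin{pmatrix}0&0&1\\0&-t&0\\1&0&0\end{pmatrix},\qquad X=\frac1b\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad y^2=\frac{(s-t)(s^2-1)}{s}. \tag{5.2}
$$
In both cases take $y>0$ and put $x_\pm=a\pm by$. Let $\mathcal W$ be the set of real parameters $(a,b,s,t)$ with
$$
x_+>0,\qquad x_-<-1,\qquad s>1,\qquad0<t<1 .
$$
The functions $(x_+,x_-,s,t)$ are also coordinates on $\mathcal W$. The symbols $\partial_s,\partial_t$ always refer to fixed $a,b$.

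The matrix $S+s\mathbb 1$ is positive definite, and $\det(S+s\mathbb 1+cX)$ vanishes exactly at $c=\pm by$. With $N=\operatorname{Tr}(S+s\mathbb 1)$, the matrices
$$
\sigma=\frac{S+s\mathbb 1+aX}{N},\qquad\rho=\frac{S+s\mathbb 1+(a+1)X}{N} \tag{5.3}
$$
are therefore positive definite states. The nonzero eigenvalues of $\sigma^{-1}(\rho-\sigma)$ are $1/x_\pm$, and the shift in (2.1) replaces $s$ by $s+Nr$.

Define $K(x)=k(1/x)$, so that
$$
K'(x)=-x^{-3}f''(1+1/x). \tag{5.4}
$$
Lemma 2.1 gives
$$
\partial_s\big(ND_f(\rho\|\sigma)\big)=-K(x_+)-K(x_-). \tag{5.5}
$$
Consequently the function $\Theta=ND_f(\rho\|\sigma)+sK(x_+)+sK(x_-)$ satisfies
$$
\partial_s\Theta=sK'(x_+)\,\partial_sx_++sK'(x_-)\,\partial_sx_- . \tag{5.6}
$$

For $p\in\mathcal W$, let $\mathcal M_p$ be the fraction field of the ring of complex formal power series at $p$. It carries four derivations and has constant field $\mathbb C$. We identify a smooth function with its Taylor series in $\mathcal M_p$.

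**Lemma 5.1.** *Suppose that $D_f$ has a closed form on the states parametrized by a nonempty open set $\mathcal W'\subseteq\mathcal W$. Then $\mathcal W'$ contains a nonempty open box in the coordinates $(x_+,x_-,s,t)$ on which $\Theta$ and $K(x_\pm)$ are smooth, and $\Theta$ is explicit in $\mathcal M_p$ for every $p$ in the box.*

*Proof.* We follow the steps of the formula and shrink the open set so that all entries of the list remain smooth, with explicit Taylor series at every point. The inputs (5.3) are rational in the parameters.

In step (A), the preimages of the sets in Theorem 2.3 are finitely many locally closed sets covering our open set. One of them has nonempty interior, and we restrict to that interior. Apply $d$ to the equations for $w$. Modulo the forms of the links $(u,e^u,e^u)$ and the differentials of earlier entries, this gives a nonsingular homogeneous linear system for $dw$. Hence $w_1$ is explicit.

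In step (B), if $u$ is constant on an open subset, we restrict to that subset. Otherwise $u$ is an open map near some point, and we may assume that its values lie where $g$ is smooth. Then $(u,g(u),g'(u))$ is a link. In step (C), both $g(u_1+iu_2)$ and its complex conjugate arise from links.

Thus $ND_f$ is smooth and explicit on a box. By (5.5) and the independence of $x_+$ and $x_-$, both $K(x_\pm)$ are smooth there. They are explicit because $x_\pm$ are algebraic. ∎

### 5.2 Separating the two eigenvalues

When $f''$ is rational, the right side of (5.6) is invariant under $y\mapsto-y$, and so it is rational in $s$. For other $f$ we can separate its two terms.

Write $h_\pm\in\mathcal M_p$ for the Taylor series of $K'(x_\pm)$. In an extension of $\mathcal M_p$ with four derivations, we call $\eta$ a *function of $x_\pm$* if its full gradient is proportional to that of $x_\pm$.

**Lemma 5.2.** *Let $p$ be as in Lemma 5.1, and suppose that $h_+\notin\mathbb C(x_+)$. Then there are an extension $\mathcal M'$ of $\mathcal M_p$ with four derivations and a differential embedding $e\mapsto e^*$ of $\mathcal M_p$ into $\mathcal M'$ over $\mathbb C(a,b,s,t,y)$ with the following property. The element $\eta=h_+-h_+^*$ is a nonzero function of $x_+$, and the explicit element $G=\Theta-\Theta^*$ satisfies $\partial_sG=s\eta\,\partial_sx_+$.*

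*Proof.* Let $M_0=\mathbb C(x_-,s,t,y,h_-,h_-',\dots)$ and $M_1=M_0(x_+)$. Then $M_1$ is a differential subfield containing $a$ and $b$. In the coordinates $(x_+,x_-,s,t)$, the first derivation annihilates $M_0$, so $x_+$ is transcendental over $M_0$.

Suppose that $h_+=q_1(x_+)/q_2(x_+)$ with coprime polynomials over $M_0$ and $q_2$ monic. Each of the other three coordinate derivations $\partial$ preserves $M_0$ and annihilates $x_+$ and $h_+$. Hence $q_2$ divides $\partial q_2$, which forces $\partial q_2=\partial q_1=0$. The coefficients then lie in $\mathbb C$, contrary to the assumption. So $h_+\notin M_1$.

The ring $\mathcal M_p\otimes_{M_1}\mathcal M_p$ is reduced because the characteristic is zero. Its nonzero element $h_+\otimes1-1\otimes h_+$ therefore lies outside some minimal prime. Let $\mathcal M'$ be the fraction field of the quotient by this prime, with $e\mapsto e^*$ given by the second factor. Since $h_-^*=h_-$, the claim follows from (5.6). ∎

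### 5.3 General $f$-divergences on qutrits

For qutrits, a single term of (5.6) never has an explicit primitive. We have no information about the weight $\eta$, so the proof uses a formal limit $b\to0$ in which $\eta(a+by)$ becomes constant.

**Proposition 5.3.** *Let $y$ be as in (5.2), and let $x$ be $x_+$ or $x_-$. Let $\eta\ne0$ be a function of $x$ in an extension $\mathcal M'$ of $\mathcal M_p$ with four derivations. Let $U\supseteq\mathcal M'$ be differentially closed for $\partial_s,\partial_t$. Then no explicit $G\in U$ satisfies $\partial_sG=s\eta\,\partial_sx$.*

*Proof.* After changing the sign of $y$ if necessary, $x=a+by$. Suppose that $G$ exists, so that $\partial_xG=\eta s$. Apply Proposition 4.4 with $L=\mathbb C(x,\eta,\partial_x\eta,\dots)$. Since $\hat\partial_t\eta=0$, we obtain
$$
\eta\,Ps=\partial_xv,\qquad v\in\overline{LF}, \tag{5.7}
$$
with $P$ split over $\overline{C(t)}$.

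*Step 1: expansion in $b$.* Let $C_0=L\cap F$. Its elements are functions of $x$ with zero derivative, so all four derivations annihilate them. Hence $a,b$ are algebraically independent over $C_0$.

Using transcendence bases, choose algebraically closed subfields $C_1\subset C$ and $F_1\subset F$, neither containing $b$, with
$$
C_0(a)\subseteq C_1,\qquad C_1(t)\subseteq F_1,\qquad C=\overline{C_1(b)},\qquad F=\overline{F_1(b)} .
$$
Put $\Bbbk=\overline{C_1(t)}$. Embed $F$ in the field of Puiseux series in $b$ over $F_1$. Then $\overline{C(t)}$ maps to series over $\Bbbk$, and on it $\hat\partial_t$ acts coefficientwise.

Next choose a field $\Lambda\supseteq F_1$ and a field embedding $\iota:L\to\Lambda$ over $C_0$ with $\iota(x)=a$. This is possible because $x$ and $a$ are both transcendental over $C_0$. Treating $y$ as an indeterminate over $\Lambda$, define the Taylor map
$$
T(\ell)=\sum_{n\ge0}\iota(\partial_x^n\ell)\,\frac{(by)^n}{n!},\qquad\ell\in L .
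$$
It is a ring homomorphism, and it takes $\partial_x$ to $b^{-1}\partial_y$.

Together with the embedding of $F$, it gives a differential homomorphism from $L\otimes_{C_0}F$ to the Puiseux series over $\overline{\Lambda(y)}$. The kernel is a proper differential ideal, so it is zero. Since the target is algebraically closed, $T$ extends to a differential embedding of $\overline{LF}$. It fixes $t$ and $y=(x-a)/b$. It sends $s$ to a root of the same equation (5.2), which we again call $s$.

Write $P=b^\nu(P_0+\text{higher powers of }b)$ with $0\ne P_0\in\Bbbk[\hat\partial_t]$. The operator $P_0$ is the product of the lowest terms of the factors of $P$, so it is split over $\Bbbk$. Apply $T$ to (5.7) and compare the coefficients of $b^\nu$. Since $\iota(\eta)\neq0$, we find
$$
P_0s=\partial_yv_0,\qquad v_0\in\overline{\Lambda(y)} . \tag{5.8}
$$
Here $P_0$ differentiates in $t$ at fixed $y$.

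*Step 2: periods.* By Lemma 4.5 we may take $v_0\in\Bbbk(y,s)$. Only finitely many constants occur in $v_0$ and in the factors of $P_0$. Embedding the field they generate in $\mathbb C$ turns (5.8) into an identity between complex algebraic functions. Integration over closed cycles on the curve (5.2) shows that $P_0$ annihilates every period $\oint s\,dy=-\oint y\,ds$.

In the disc $|s-\frac12|<1$ the branch points are $0,t,1$, and $y\,ds$ is holomorphic on the double cover of this disc. Let $\Pi_1,\Pi_2$ be its periods around $[0,t]$ and $[t,1]$. For $0<t<1$,
$$
\Pi_1=\pm2\int_0^t\sqrt{\frac{(t-s)(1-s^2)}{s}}\,ds\ne0 .
$$
By the Picard–Lefschetz formula, the loops of $t$ around $0$ and $1$ act on the two cycles, suitably oriented, by
$$
\begin{pmatrix}1&2\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\-2&1\end{pmatrix}.
$$
This action is irreducible, so $\Pi_1$ and $\Pi_2$ are linearly independent. Now $P_0\Pi_1=0$ contradicts Lemma 4.6. ∎

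We can now prove the classification.

**Theorem 5.4.** *For $f\in C^2(0,\infty)$ with $f(1)=0$, the following are equivalent.*

1. *The function $f''$ is rational.*
2. *$D_f$ has a closed form on positive definite states in every dimension.*
3. *$D_f$ has a closed form on positive definite states in some dimension $d\ge3$.*

*Proof.* By Proposition 3.1 it remains to show that 3 implies 1. For a fixed state $\omega$, Equation (1.1) gives
$$
D_f\big(\tfrac12\rho\oplus\tfrac12\omega\,\big\|\,\tfrac12\sigma\oplus\tfrac12\omega\big)=\tfrac12D_f(\rho\|\sigma), \tag{5.9}
$$
so we may assume $d=3$. Let $p$ be a point of a box from Lemma 5.1. Lemma 5.2 and Proposition 5.3 imply that $h_+=R(x_+)$ for some rational function $R$.

We show that the same $R$ describes $h_-$. The element
$$
sR(x_+)\partial_sx_++sR(x_-)\partial_sx_-
$$
is invariant under $y\mapsto-y$, so it is rational in $s$ over $\mathbb C(a,b,t)$. By partial fractions it has a $\partial_s$-primitive $\Theta_R$ in a differentially closed extension of $\mathcal M_p$. This primitive is built from algebraic elements and their logarithms, so it is explicit. We have
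$$
\partial_s(\Theta-\Theta_R)=s\big(h_--R(x_-)\big)\partial_sx_-,
$$
and Proposition 5.3 gives $h_-=R(x_-)$.

Let $I_\pm$ be the ranges of $x_\pm$ in the box. For every pair of points in $I_+\times I_-$, we have found one rational function with the same Taylor series as $K'$ at both points. A rational function is determined by its Taylor series at a single point. Hence $R$ is the same throughout the box, and $K'=R$ on $I_+\cup I_-$.

Now repeat the argument with $x_+\in I_+$ and with $x_-$ in an arbitrary open subinterval of $(-\infty,-1)$. The resulting rational function agrees with $R$ on part of $I_+$, so it equals $R$. Thus $K'=R$ on a dense subset of $(-\infty,-1)$, and by continuity on all of it. The same reasoning applies to $(0,\infty)$. By (5.4), $f''$ agrees with one rational function on $(0,1)\cup(1,\infty)$, and hence on $(0,\infty)$. ∎

The dimension bound is optimal. For qubits, the eigenvalues of $\rho-\gamma\sigma$ involve only the square root of a quadratic polynomial in $\gamma$. For $f(\gamma)=|\gamma-1|^3$ the integral (1.1) is then elementary, although $f''(\gamma)=6|\gamma-1|$ is not rational.

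### 5.4 Hellinger and Rényi divergences on qubits

The qubit curve (5.1) has genus zero. For the Hellinger divergence, the branching of $\gamma^\alpha$ supplies the monodromy instead.

**Theorem 5.5.** *Let $\alpha>0$ be a non-integer. Then neither $H_\alpha$ nor $D_\alpha$ has a closed form on any nonempty open set of pairs of positive definite qubit states. Consequently, for $\alpha>0$ and any fixed $d\ge2$, these divergences have a closed form if and only if $\alpha$ is an integer.*

*Proof.* The second statement follows from the first, (5.9) and Proposition 3.1. Since $H_\alpha$ and $D_\alpha$ are definable functions of each other, we only consider $H_\alpha$.

Suppose that it has a closed form on a nonempty open set. Every non-commuting qubit pair is unitarily equivalent to one in (5.3). Indeed, rotate the Bloch vector of $\rho-\sigma$ to the first axis and that of $\sigma$ into the plane of the first and third axes, and rescale so that $0<t<1<s$. After conjugation by a fixed unitary, Lemma 5.1 therefore applies.

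Put $x=x_+$. The function $K'(x)=-\alpha x^{-3}(1+1/x)^{\alpha-2}$ has the logarithmic derivative
$$
\theta=\frac{\alpha-2}{x+1}-\frac{\alpha+1}{x}.
$$
Its residues are not integers, so $h_+\notin\mathbb C(x)$. Lemma 5.2 gives an explicit $G$ with $\partial_xG=\eta s$, where $\eta\ne0$ and $\partial_x\eta=\theta\eta$. Apply Proposition 4.4 with $L=\mathbb C(x,\eta)$, and put $v=PG/\eta$. Then
$$
\partial_xv+\theta v=Ps,\qquad v\in\overline{F(x,\eta)} . \tag{5.10}
$$
If $\eta$ is transcendental over $F(x)$, take the normalized trace of $v$ to $F(x,s,\eta)$, and then the constant term of its Laurent expansion in $\eta$. This again solves (5.10). In either case there is a solution algebraic over $F(x)$, and Lemma 4.5 gives one in $\overline{C(t)}(x,s)$.

Embed the field generated by $a$, $b$ and the finitely many constants involved into $\mathbb C$ over $\mathbb Q(\alpha)$. Then $a\notin\{0,-1\}$ and $b\ne0$. We have
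$$
s=b^{-1}\sqrt{(x-x_1)(x-x_2)},\qquad x_{1,2}=a\pm ibt .
$$
For small $t$, multiply (5.10) by a branch of $K'(x)$ near $a$. Integrate over a small circle around $a$ that encloses $x_1,x_2$ and avoids the poles of $v$. The left side is an exact differential, so $P$ annihilates $\Pi(t)=\oint K'(x)s\,dx$.

Substitute $\gamma=1+1/x$ and write $\gamma_j=1+1/x_j$. Euler's integral gives
$$
\begin{aligned}
\Pi(t)&=\frac{\alpha\sqrt{x_1x_2}}{b}\oint\gamma^{\alpha-2}\sqrt{(\gamma-\gamma_1)(\gamma-\gamma_2)}\,d\gamma\\
&=c\,\sqrt{x_1x_2}\,(\gamma_1-\gamma_2)^2\gamma_2^{\alpha-2}\;{}_2F_1\Big(2-\alpha,\tfrac32;3;1-\frac{\gamma_1}{\gamma_2}\Big),
\end{aligned}
$$
with a constant $c\ne0$.

The hypergeometric equation with parameters $(A_1,A_2;B)$ has irreducible monodromy if none of $A_1,A_2,B-A_1,B-A_2$ is an integer [4]. Here these numbers are $2-\alpha,\frac32,1+\alpha,\frac32$, so the condition holds. The local exponents at $0$ are integers, so the local monodromy there is unipotent. It is not the identity, since otherwise the group would be cyclic and hence reducible. By irreducibility, one of its conjugates does not commute with it.

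The argument $1-\gamma_1/\gamma_2$ is a nonconstant rational function of $t$, so loops in $t$ realize a subgroup of finite index in this monodromy group. The prefactor changes only by scalars along such loops. Lemma 4.6 now gives $P\Pi\neq0$, a contradiction. ∎

In particular, no semidefinite program whose data are semialgebraic in the states computes $H_{1/2}$ exactly on qubits. Allowing finitely many exponential, power or quantum relative entropy constraints does not change this, since the optimal value would still be a definable function.

## References

1. J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971).
2. S. Beigi, C. Hirche and M. Tomamichel, *Some properties and applications of the new quantum $f$-divergences*, arXiv:2501.03799.
3. M. Berta, O. Fawzi and M. Tomamichel, *On variational expressions for quantum relative entropies*, Lett. Math. Phys. 107 (2017).
4. F. Beukers and G. Heckman, *Monodromy for the hypergeometric function ${}_nF_{n-1}$*, Invent. Math. 95 (1989).
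5. V. Blakaj and M. M. Wolf, *Transcendental properties of entropy-constrained sets*, Ann. Henri Poincaré 24 (2023).
6. P. J. Cassidy and M. F. Singer, *Galois theory of parameterized differential equations and linear differential algebraic groups*, in Differential Equations and Quantum Groups, EMS (2007).
7. P. E. Frenkel, *Integral formula for quantum relative entropy implies data processing inequality*, Quantum 7, 1102 (2023).
8. W. Hebisch, *Symbolic integration in the spirit of Liouville, Abel and Lie*, arXiv:2104.06226.
9. F. Hiai, M. Mosonyi and M. Tomamichel, *Hockey stick $f$-divergences*, arXiv:2607.08760.
10. C. Hirche and M. Tomamichel, *Quantum Rényi and $f$-divergences from integral representations*, Commun. Math. Phys. 405 (2024).
11. R. Jaoui and J. Kirby, *Integration in finite terms and exponentially algebraic functions*, arXiv:2510.26248.
12. J. Johnson, *Kähler differentials and differential algebra*, Ann. of Math. 89 (1969).
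13. G. O. Jones and A. J. Wilkie, *Locally polynomially bounded structures*, Bull. London Math. Soc. 40 (2008).
14. E. R. Kolchin, *Differential Algebra and Algebraic Groups*, Academic Press (1973).
15. P.-C. Liu, C. Hirche and H.-C. Cheng, *Layer cake representations for quantum divergences*, arXiv:2507.07065.
16. A. Ostrowski, *Über Dirichletsche Reihen und algebraische Differentialgleichungen*, Math. Z. 8 (1920).
17. J. Pila and J. Tsimerman, *Ax–Schanuel and exceptional integrability*, arXiv:2202.04023.
18. M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer (2003).
19. M. Rosenlicht, *On Liouville's theory of elementary functions*, Pacific J. Math. 65 (1976).
20. A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9 (1996).
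21. G. Yoeli and G. Gour, *A half-page proof of Frenkel's integral formula*, arXiv:2612.06196.
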